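# Step sizes alone steer gradient play to Nash equilibria in general-sum games

Claude

*Autonomous unpublished manuscript*

## Abstract

In gradient play, each player of a game repeatedly steps along the gradient of its own loss. This rule can be repelled by Nash equilibria and attracted to points that are not equilibria, and impossibility theorems rule out broad classes of time-invariant repairs. We ask: *can both failures be removed by choosing the step sizes in advance, without knowing the game?* We show that they can. We construct one schedule of coordinate-wise step sizes, some of them negative, under which every regular local Nash equilibrium of every smooth game is asymptotically stable. If the gradients are 1-Lipschitz, then from almost every initial point any limit satisfies the second-order Nash conditions. A randomized schedule converges globally in nondegenerate analytic games on a box that have an interior equilibrium. No zero-sum, potential or monotone structure is assumed. The price is time: every uncoupled linear method with preset coefficients needs exponentially many steps in the number of players, even at condition number 5.

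## 1 Introduction

Gradient play is the basic algorithm of multi-agent learning. It is *uncoupled*, since a player never sees the losses of the others. It is also *memoryless*, since a player stores only its current strategy. However, its attractors differ from the equilibria of the game. It avoids some strict local Nash equilibria, and it converges to some points at which a player could improve by an arbitrarily small deviation (Mazumdar et al., 2020).

The first failure is not special to gradients. Hart and Mas-Colell (2003) show that no smooth, autonomous, uncoupled dynamics makes the equilibrium linearly stable in all games near a three-player example of Jordan (1993). Toonsi and Shamma (2023) give the players auxiliary states. They can then stabilize a mixed equilibrium by dynamics designed for its game, but each such dynamics fails on another game. The second failure has been repaired for two-player zero-sum games, using second derivatives (Adolphs et al., 2019; Mazumdar et al., 2019).

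These results leave open whether *one uncoupled gradient rule can be attracted to the Nash equilibria, and only to them, in all regular general-sum games*. We show that gradient play itself is such a rule, once its step sizes may depend on the time and the coordinate and may be negative.

***Overview of the results.***

▶ We start with quadratic games in $d$ variables whose Jacobians have $\kappa$-conditioned leading blocks. A schedule of length $(\kappa d)^{O(d)}$ halves the error in all of them (Theorem 1). Exponential length is necessary, even with momentum or extrapolation (Theorem 2).

▶ We then remove the assumption on leading blocks, which fails at every completely mixed equilibrium of a finite game. Step sizes can carry out Gaussian elimination on an unknown matrix, including the search for pivots (Theorem 3).

▶ Our main result is a single deterministic schedule that stabilizes every regular local Nash equilibrium. It almost never converges to a point that violates the second-order Nash conditions (Theorem 4).

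▶ Adding independent random steps gives almost sure convergence from every nonstationary initial point, under nondegeneracy conditions (Theorem 5).

### 1.1 Related works

The closest work is by Shugart and Altschuler (2025). They show that time-varying, asymmetric and sometimes negative step sizes make gradient descent-ascent converge on convex-concave problems. We use their observation that opposite steps cancel to first order and leave a useful second-order term. In general-sum games that term can vanish or be unstable, and our construction cancels terms up to order $2d-1$.

Recent guarantees for general-sum games either assume structure or couple the players. Chao and Etesami (2026) assume a multi-sided Polyak–Łojasiewicz condition. Foglia et al. (2026) assume that the Jacobian has a positive semidefinite symmetric part. The path-following method of Daskalakis et al. (2023), extended to many players by Kosohorská et al. (2026), finds first-order equilibria using the joint Jacobian.

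In generic finite games, uncoupled random search reaches equilibrium if players record their regrets and act on them (Foster and Young, 2006; Germano and Lugosi, 2007). Theorem 5 also searches and then locks in, but its players keep no records and make no decisions. The impossibility theorems of Letcher (2021) and Milionis et al. (2023) concern games with no local equilibrium and degenerate games, respectively. Hart and Mansour (2010) prove exponential communication bounds for games with exponentially large payoff tables. Our lower bound concerns a narrower class of methods, but sparse quadratic games.

In control theory, Fisher and Fuller (1958) stabilize a *known* matrix with nonzero leading minors by diagonal scaling. Time-varying feedback is known to help with decentralized control (Anderson and Moore, 1981) and with finite families of known plants (Khargonekar et al., 1985).

Three further techniques appear in our proofs. Ahn et al. (2023) average the loss of a product of preconditioned gradient steps over coordinate sign changes. We realize a sign average by concatenating schedules recursively, as in concatenated dynamical decoupling (Khodjasteh and Lidar, 2005). To exclude non-equilibria, we bound the width of a stuck region, following Jin et al. (2017).

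## 2 Setting: gradient play with a preset schedule

***Games.*** There are $N\ge2$ players. Player $i$ controls $x_i\in\mathbb R^{d_i}$ and has a $C^3$ loss $f_i:\mathbb R^d\to\mathbb R$, where $d=\sum_i d_i$. We write
$$g=(\nabla_{x_1}f_1,\dots,\nabla_{x_N}f_N),\qquad H_i=\nabla^2_{x_i}f_i .$$
Norms are Euclidean or operator norms, and $e_1,\dots,e_d$ is the standard basis.

***Equilibria.*** A point $z$ is *stationary* if $g(z)=0$. A stationary point is *regular* if $\nabla g(z)$ is nonsingular. It is a *second-order Nash point* if $H_i(z)\succeq0$ for all $i$.

Every local Nash equilibrium is a second-order Nash point. The converse holds if all $H_i(z)$ are nonsingular. It also holds if each loss is convex in its owner's variable, as in mixed extensions of finite games.

***Schedules and words.*** Gradient play is the iteration
$$x^{t+1}=x^t-D_t\,g(x^t),\qquad D_t\text{ diagonal}.\tag{1}$$
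A *schedule* is a sequence $(D_t)$ chosen before the game. To follow it, a player needs its own gradient, its coordinate indices and a common clock.

A *word* is a finite sequence $D_1,\dots,D_\ell$ of diagonal matrices with entries in $[-\frac12,\frac12]$. When $g(x)=Ax$, the word acts by
$$W(A)=(I-D_\ell A)\cdots(I-D_1A).$$
Every real matrix $A$ arises from a quadratic game with $d$ scalar players, namely $f_i=\frac12A_{ii}x_i^2+x_i\sum_{j\ne i}A_{ij}x_j$.

***Goal: one schedule for all games.*** We seek a schedule that depends only on $(d_1,\dots,d_N)$. Table 1 lists the results in the order in which we present them.

| Result | Games | Guarantee |
|---|---|---|
| Theorem 1 | quadratic, well-conditioned leading blocks | error halved in $(\kappa d)^{O(d)}$ steps |
| Theorem 2 | quadratic, strict equilibrium | exponential lower bounds |
| Theorem 3 | quadratic, any nonsingular Jacobian | contraction |
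| Theorem 4 | smooth | local convergence, only to second-order Nash points |
| Theorem 5 | analytic, nondegenerate, on a box | global convergence |

*Table 1: Settings and guarantees.*

**Remark 1 (What such a schedule must contain).** Negative, unequal and time-varying steps are already necessary for $\min_x\max_y xy$ (Shugart and Altschuler, 2025). In addition, all players must sometimes move at once. If $g(x)=Px$ for a cyclic permutation matrix $P$, then $\det(I-DP)=1-\prod_jD_{jj}$. So every step at which some player rests preserves volume.

## 3 Quadratic games with nonzero pivots

For $S\subseteq[d]$, let $A_S$ be the principal submatrix of $A$ on $S$, with $\det A_\emptyset=1$. If $\det A_S\neq0$, define
$$\Pi_S(A)=I-A_S^{-1}A,$$
where $A_S^{-1}$ is padded with zeros to size $d\times d$. This is the unique map that changes only the coordinates in $S$ and makes their gradients vanish. It is a projection, with $\Pi_\emptyset=I$ and $\Pi_{[d]}=0$.

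Suppose a word approximates $\Pi_{[k-1]}$, and we run it after each move of coordinate $k$. That coordinate then faces a scalar problem whose slope $s$ is the $k$-th pivot of $A$. Steps of size $h$ and $-h$ multiply its error by $1-h^2s^2$, whatever the sign of $s$. This gives a recursion on the class
$$\mathcal A_\kappa=\{A:\ \|A\|\le1,\ \|A_{[k]}^{-1}\|\le\kappa\text{ for }k=1,\dots,d\}.$$

**Theorem 1 (Nonzero pivots).** *For $\kappa\ge2$, there is a word of length $(\kappa d)^{O(d)}$ with $\|W(A)\|\le\frac12$ for all $A\in\mathcal A_\kappa$.*

The exponential length is unavoidable. For $d$ scalar players, call a method *linear and uncoupled* if
$$x^{t+1}=x^0-\sum_{s\le t}D_{t,s}\,g(x^s)\tag{2}$$
for preset diagonal matrices $D_{t,s}$ of any size. This class includes momentum, extragradient, optimistic and anchored methods.

**Theorem 2 (Lower bounds).** *Suppose a method (2) satisfies $\|x^T\|\le\frac12\|x^0\|$ for all $x^0$ and all games $g(x)=Ax$ in a class $\mathcal F$.*

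*(a) If $\mathcal F$ consists of the matrices with positive diagonal and singular values in $[\frac15,1]$, then $T\ge 2^{d/2}/(3d)$.*

*(b) If $\kappa\ge8d^2$ and $\mathcal F$ consists of the matrices in $\mathcal A_\kappa$ with positive diagonal, then $T\ge(\kappa/4d^2)^{(d-1)/2}/(3d)$.*

Both proofs are in Appendix A. Each game in Theorem 2 has a unique Nash equilibrium, and it is strict. For $d\ge3$ and $\kappa\ge16d^4$, the two theorems show that the optimal length on $\mathcal A_\kappa$ is $\kappa^{\Theta(d)}$, with or without memory.

## 4 Quadratic games with arbitrary Jacobians

At a completely mixed equilibrium of a finite game, the diagonal of the Jacobian vanishes, so the recursion above cannot start. We need block pivots, and we must find them without looking at the matrix. Define the compact sets
$$\mathcal K_m=\{A:\ \|A\|\le m,\text{ and each principal minor of }A\text{ is }0\text{ or has modulus}\ge1/m\}.$$
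They increase with $m$, and every matrix belongs to one of them.

### 4.1 Warm-up: a single block pivot

For nonempty $U\subseteq[d]$, let $\mathcal V_U$ be the set of matrices $B$ with $\det B_S=0$ for all nonempty $S\subsetneq U$. On this set, define
$$F_U(B)=\begin{cases}\Pi_U(B)&\text{if }\det B_U\ne0,\\ I&\text{if }\det B_U=0.\end{cases}$$

**Lemma 1 (Conditional pivot).** *For every $m$, the function $F_U$ is a uniform limit of words on $\mathcal V_U\cap\mathcal K_m$.*

Thus the same word pivots on $U$ when this is possible and otherwise does nothing. The reason is that the graph of $B_U$ is either acyclic or a single cycle. Symmetrizing a word over signs and permutations cancels every term of order below $2|U|$. What remains is zero on an acyclic graph and is contracting on a cycle. The proof is in Appendix B.1.

### 4.2 All nonsingular matrices

Conditional pivots can be nested. Trying them in order of size eventually eliminates every coordinate.

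**Theorem 3 (Arbitrary Jacobians).** *For every $m$ and $\varepsilon>0$, there is a word with $\|W(A)\|\le\varepsilon$ for all nonsingular $A\in\mathcal K_m$.*

See Appendix B.2 for the proof. From now on, $w_m$ denotes such a word for $\varepsilon=\frac14$.

## 5 Smooth games beyond the quadratic case

### 5.1 Local convergence and selection

The words $w_m$ attract the iterates to all regular stationary points, including non-equilibria. To separate the two kinds we insert *solo runs*, in which one player performs ordinary gradient descent while the others rest. Near a second-order Nash point, a solo run enlarges the error at most linearly in its length. Near any other stationary point, some player's solo run expands exponentially.

**Theorem 4 (A universal schedule).** *For all $(d_1,\dots,d_N)$, there is a deterministic schedule with entries in $[-\frac12,\frac12]$ such that the following hold in every game.*

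*(a) Every regular second-order Nash point $z$ is asymptotically stable. That is, for each $\varepsilon>0$, every trajectory of (1) with $x^0$ close enough to $z$ stays within $\varepsilon$ of $z$ and converges to $z$.*

*(b) Suppose $\|\nabla g\|\le1$ on $\mathbb R^d$. For Lebesgue-almost every $x^0$, if the trajectory converges, then its limit is a second-order Nash point.*

The proof is in Appendix C.1. In the setting of (b), suppose that all stationary points are regular and have nonsingular $H_i$. Then the asymptotically stable points are exactly the local Nash equilibria.

Part (a) also covers every regular completely mixed equilibrium of a finite game, using all but one of each player's probabilities as coordinates. This is consistent with Hart and Mas-Colell (2003) and Toonsi and Shamma (2023), whose dynamics are time-invariant.

### 5.2 Global convergence

Now restrict play to $\mathcal X=[-1,1]^d$ by clipping each coordinate after each step of (1). Let $\mathcal G$ be the class of games that are real-analytic near $\mathcal X$, have $\|\nabla g\|\le1$ on $\mathcal X$, and satisfy three conditions.

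- **(G1)** Every stationary point in $\mathcal X$ is interior and regular, and its Jacobian is irreducible (the digraph of its nonzero entries is strongly connected).
- **(G2)** For nonempty $S\subsetneq[d]$, the subvector $g_S$ does not vanish identically on any slice $\{x\in\mathcal X:x_S=c\}$, $c\in[-1,1]^S$.
- **(G3)** The box contains a second-order Nash point.

Conditions (G1) and (G2) are nondegeneracy conditions. If (G2) fails, no choice of step sizes can leave the offending slice. Jordan's game, with $g=(-x_2,-x_3,x_1)$, belongs to $\mathcal G$. After rescaling, so do all nearby finite games.

**Theorem 5 (Global convergence).** *For all $(d_1,\dots,d_N)$, there is a random schedule with independent entries such that, for every game in $\mathcal G$ and every nonstationary $x^0\in\mathcal X$, clipped gradient play converges almost surely to a second-order Nash point.*

The proof is in Appendix C.2. Because the entries are independent, the players need no shared randomness.

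## 6 Discussion

A clock is enough for uncoupled, memoryless gradient play to find Nash equilibria in regular general-sum games. This is a statement about what the dynamics can do. Our schedules are very long, they use exact gradients, and the basins in Theorem 4 may be small. Theorem 2 shows that no preset linear rule is fast in general. Two questions remain.

**Uniform rates.** Theorem 3 is uniform on $\mathcal K_m$. We do not know whether a single word contracts all matrices with singular values in $[1/\kappa,1]$, and we prove no rates in Theorems 4 and 5.

**One step size per player.** A player with several variables uses a different step size for each. We do not know whether one scalar per player suffices in that case.

# Appendix

We use two facts about Schur complements. Suppose $\det A_S\ne0$, and let $B=A\Pi_S(A)$. Then $B$ is the Schur complement of $A_S$, padded with zero rows and columns on $S$. For $U$ disjoint from $S$,
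$$\det B_U=\frac{\det A_{S\cup U}}{\det A_S},\qquad\text{and if this is nonzero,}\qquad \Pi_S(A)\,\Pi_U(B)=\Pi_{S\cup U}(A).\tag{3}$$
The first identity is Schur's formula. For the second, the left side changes only the coordinates in $S\cup U$ and makes their gradients vanish.

## A Proofs for nonzero pivots

### A.1 Proof of Theorem 1

***1. The exact recursion.*** Write $\Pi_k=\Pi_{[k]}(A)$, so that $\|\Pi_k\|\le2\kappa$. Let
$$E=e_ke_k^\top,\qquad R=\Pi_{k-1}EA\Pi_{k-1},\qquad s=(A\Pi_{k-1})_{kk}=1/(A_{[k]}^{-1})_{kk}.$$
Then $1/\kappa\le|s|\le2\kappa$ and $R^2=sR$. By (3), $\Pi_k=\Pi_{k-1}-R/s$. With $h=1/(2\kappa)$, set
$$G=\Pi_{k-1}(I+hEA)\Pi_{k-1}(I-hEA)\Pi_{k-1}=\Pi_{k-1}-h^2sR.$$
For $n\ge1$ this gives
$$G^n=\Pi_k+(1-h^2s^2)^n(\Pi_{k-1}-\Pi_k).$$
Hence $\|G^n\|\le2\kappa$ and $\|G^n-\Pi_k\|\le4\kappa e^{-n/(4\kappa^4)}$.

***2. Propagating the error.*** Suppose a word approximates $\Pi_{k-1}$ on $\mathcal A_\kappa$ within $\varepsilon_{k-1}\le1$. Substituting it in $G$ gives a word $G+\Delta$ with $\|\Delta\|=O(\kappa^2\varepsilon_{k-1})$. Expanding its $n$-th power,
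$$\|(G+\Delta)^n-G^n\|\le2\kappa\big[(1+2\kappa\|\Delta\|)^n-1\big]\le Cn\kappa^4\varepsilon_{k-1}$$
for an absolute constant $C$, provided that the right side is at most 1. We may therefore take $\varepsilon_0=0$ and
$$\varepsilon_k=Cn\kappa^4\varepsilon_{k-1}+4\kappa e^{-n/(4\kappa^4)}.$$
All these numbers are at most $4\kappa d(Cn\kappa^4)^{d}e^{-n/(4\kappa^4)}$, which is at most $\frac12$ for some $n=(\kappa d)^{O(1)}$. The lengths obey $\ell_k=n(3\ell_{k-1}+2)$ with $\ell_0=0$, so $\ell_d\le(5n)^d$. Since $\Pi_d=0$, the last word proves the theorem. ∎

### A.2 Proof of Theorem 2

***1. Reduction to a polynomial in one variable.*** Write $x^T=W(A)x^0$. Induction on (2) gives three properties:

- $W$ is a polynomial in the entries of $A$, of degree at most $T$.
- $W(\Omega A\Omega^{-1})=\Omega W(A)\Omega^{-1}$ for invertible diagonal $\Omega$.
- $W(A)v=v$ whenever $Av=0$.

Let $\mathbf 1$ be the all-ones vector. Suppose $M_t$ is affine in $t$ and $M_{t_*}\mathbf 1=0$. Suppose also that for some fixed $\beta>0$ and every $t$ in an interval $\mathcal I$, we have $\Omega M_t\Omega^{-1}/\beta\in\mathcal F$. Here $\Omega=\operatorname{diag}(\omega_j)$ may depend on $t$, and $0<\omega_1\le\dots\le\omega_d$.

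Consider $p(t)=e_d^\top W(M_t/\beta)^d\,\mathbf 1$. It has degree at most $dT$, and $p(t_*)=1$. On $\mathcal I$,
$$|p(t)|\le2^{-d}\,\|\Omega\mathbf 1\|/\omega_d\le2^{-d}\sqrt d\le\tfrac12 .$$
Let $u=\operatorname{dist}(t_*,\mathcal I)/|\mathcal I|$. The extremal property of Chebyshev polynomials gives
$$2\le\cosh\big(dT\operatorname{arccosh}(1+2u)\big)\le e^{2dT\sqrt u},\qquad\text{so}\qquad T\ge\frac1{3d\sqrt u}.\tag{4}$$
Below, $J$ is the lower shift matrix, so that $(I-J)\mathbf 1=e_1$.

***2. Part (a).*** Take $M_t=I-J-te_1e_d^\top$, $t_*=1$, $\mathcal I=[2^d,4^d]$ and $\beta=5$. For $t=s^d$ with $s\in[2,4]$, let $\omega_j=s^j$. Then $\Omega M_t\Omega^{-1}=I-sP$ for a cyclic permutation matrix $P$. This matrix has unit diagonal and singular values in $[1,5]$. Now apply (4) with $u=2^{-d}$.

***3. Part (b).*** Let $b=\kappa/(4d^2)\ge2$. Take
$$M_t=I-J+te_1(b,b^2,\dots,b^d),\qquad\mathcal I=[0,1/b],\qquad\omega_j=\max\{1,tb^j\}.$$
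Then $t_*=-1/\sum_jb^j$, so $u\le b^{1-d}$. The matrix $\Omega M_t\Omega^{-1}$ has positive diagonal and norm at most $1+b+\sqrt d\le2db=:\beta$.

Put $\mu_j=1+t\sum_{1\le l\le j}b^l$. By the Sherman–Morrison formula, the inverse of the leading $k\times k$ block of $\Omega M_t\Omega^{-1}$ has entries
$$\frac{\omega_i}{\omega_j}\Big(1_{\{i\ge j\}}-1+\frac{\mu_{j-1}}{\mu_k}\Big).$$
For $i<j$ the modulus is at most 1. For $i\ge j$ it is at most 2, because $\omega_i\le\mu_k$ and $\mu_{j-1}\le2\omega_j$. So the inverse has norm at most $2d$. Since $2d\beta=\kappa$, we get $\Omega M_t\Omega^{-1}/\beta\in\mathcal A_\kappa$, and (4) applies. ∎

## B Proofs for arbitrary Jacobians

### B.1 Proof of Lemma 1

Let $k=|U|$ and $B\in\mathcal V_U\cap\mathcal K_m$.

***1. The graph of $B_U$.*** Draw an edge $i\to j$ on $U$ when $B_{ij}\ne0$, allowing loops. A shortest directed cycle has no chords, so the principal minor on its vertices is nonzero. Hence no cycle has length less than $k$, and there are two cases.

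- The graph is acyclic, and $\det B_U=0$.
- The graph is exactly one cycle of length $k$. Let $\tau=\pm\det B_U$ be the product of its weights. Then $B_U^k=\tau I$, and $\det(I-DB_U)=1-\tau\det D$ for diagonal $k\times k$ matrices $D$.

For $i\in U$ let $X_i=e_ie_i^\top B$. Then
$$X_{i_1}\cdots X_{i_j}=B_{i_1i_2}\cdots B_{i_{j-1}i_j}\;e_{i_1}e_{i_j}^\top B.\tag{5}$$
This product vanishes if two equal indices are fewer than $k$ positions apart. In the acyclic case, it vanishes whenever an index repeats.

***2. Averaging over signed permutations.*** Consider real polynomials in noncommuting letters $(\xi_i)_{i\in U}$. Set to zero every monomial that has two equal letters fewer than $k$ positions apart. By (5), the substitution $\xi_i\mapsto hX_i$ is well defined on this quotient algebra. The group $\Gamma$ of signed permutations of the letters acts on it by automorphisms.

In a surviving monomial, any $k$ consecutive letters are distinct, so the letters repeat with period $k$. If its degree is between $1$ and $2k-1$, some letter occurs exactly once, and changing the sign of that letter negates the monomial. The surviving monomials of degree $2k$ are the squares $(\xi_{i_1}\cdots\xi_{i_k})^2$ of orderings of $U$. Sign changes fix them, and permutations act transitively on them. Their sum is $\zeta=(\sum_i\xi_i)^{2k}$.

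Consequently, for $y$ homogeneous of degree $j$,
$$\sum_{\gamma\in\Gamma}\gamma y=0\quad\text{if }1\le j<2k,\qquad\quad\sum_{\gamma\in\Gamma}\gamma y\in\mathbb R\zeta\quad\text{if }j=2k.\tag{6}$$

***3. Constructing the word.*** Fix an ordering of $\Gamma$ and define
$$p_0=1-\sum_i\xi_i,\qquad p_j=\prod_{\gamma\in\Gamma}\gamma p_{j-1}.$$
Suppose $p_{j-1}=1+y+\cdots$, where $y$ is homogeneous of degree $j$ and the dots have higher degree. Then $p_j=1+\sum_\gamma\gamma y+\cdots$. By (6) and induction,
$$p_{2k}=1-c\,\zeta+(\text{terms of degree}>2k)$$
for a constant $c$ that does not depend on $B$.

The polynomial $p_{2k}$ is a product of $\ell=|\Gamma|^{2k}$ factors $1-\sum_i\sigma_i\xi_i$, in which each sign vector $\sigma$ occurs equally often. For $0<h\le\frac12$, substituting $\xi_i\mapsto hX_i$ therefore gives a word $W_h$. Its step sizes are $\pm h$ on $U$ and zero elsewhere.

***4. Evaluating the word.*** In the acyclic case, every monomial of degree at least $2k$ repeats a letter. Hence $W_h(B)=I$ exactly.

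In the cyclic case, the coordinate subspace $\mathbb R^U$ is invariant under each $X_i$, and $\sum_iX_i$ acts on it as $B_U$. So, uniformly on $\mathcal K_m$,
$$W_h(B)\big|_{\mathbb R^U}=(1-c\tau^2h^{2k})I+O(h^{2k+1}).$$
Half of the sign vectors have product $+1$. By Step 1, this restriction has determinant $(1-\tau^2h^{2k})^{\ell/2}$. Comparing coefficients of $h^{2k}$ gives $c=\ell/(2k)>0$.

Since $|\tau|\ge1/m$, we can fix $h$ so that the restriction is a strict contraction, uniformly in $B$. Also, $W_h(B)$ fixes the range of $\Pi_U(B)$ pointwise, and $I-\Pi_U(B)$ is uniformly bounded and maps into $\mathbb R^U$. Thus $W_h(B)^n\to\Pi_U(B)$ uniformly. In both cases the limit is $F_U(B)$. ∎

### B.2 Proof of Theorem 3

Call a matrix-valued function on $\mathbb R^{d\times d}$ *achievable* if it is a uniform limit of words on each $\mathcal K_m$. Achievable functions are bounded on each $\mathcal K_m$. They are closed under products, and under limits that are uniform on each $\mathcal K_m$.

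A *reduction* is an achievable function of the form $\Pi(A)=\Pi_{S(A)}(A)$, where $\det A_{S(A)}\ne0$. Its *residual* is $B=A\Pi(A)$. By (3) and Cramer's rule, for each $m$ there is an $m'$ such that $A\in\mathcal K_m$ implies $B\in\mathcal K_{m'}$.

***1. Running a word on the residual.*** Since $\Pi^2=\Pi$, we have $\Pi(I-DA)\Pi=\Pi(I-DB)$. By induction,
$$\Pi(I-D_\ell A)\Pi\cdots\Pi(I-D_1A)\Pi=\Pi\,W(B).$$
So $A\mapsto\Pi(A)W(B)$ is achievable for every word $W$. Passing to limits and using (3), we obtain two ways to extend a reduction $\Pi$.

- If $\Psi$ is a reduction, then so is $\Pi(A)\Psi(B)$. Its residual is $B\Psi(B)$.
- If every residual of $\Pi$ lies in $\mathcal V_U$, then $\Pi(A)F_U(B)$ is a reduction, by Lemma 1.

Neither extension shrinks $S(A)$. The second enlarges it exactly when $\det B_U\ne0$.

***2. Removing minors in order of size.*** We claim that for $k=0,\dots,d$ there is a reduction $\Psi_k$ whose residuals have no nonzero principal minor of size $1,\dots,k$. Take $\Psi_0=I$.

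For the induction step, start from $\Psi_{k-1}$. A *sweep* goes through the sets $U$ of size $k$ in a fixed order. For each $U$, it extends the current reduction first by $F_U$ and then by $\Psi_{k-1}$. The latter extension makes all smaller minors vanish again, so every use of $F_U$ is valid.

Let $\Psi_k$ be the result of $d+1$ sweeps. For each $A$, some sweep leaves $S(A)$ unchanged. During that sweep the residual is constant, so all its principal minors of size at most $k$ vanish. Later sweeps apply the same operations to the same residual and change nothing. This proves the claim.

***3. Conclusion.*** Let $A$ be nonsingular, and let $S$ and $B$ be its pivot set and residual under $\Psi_d$. If $S\ne[d]$, then (3) gives $\det B_{[d]\setminus S}=\det A/\det A_S\ne0$, contrary to Step 2. Hence $\Psi_d(A)=\Pi_{[d]}(A)=0$. Since $\Psi_d$ is achievable, the theorem follows. ∎

## C Proofs for smooth games

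### C.1 Proof of Theorem 4

***1. The schedule.*** Call a stationary point $z$ of a game *$m$-good* if $A=\nabla g(z)$ is a nonsingular element of $\mathcal K_m$ and
$$\|g(z+y)-Ay\|\le m\|y\|^2\qquad\text{for }\|y\|\le1/m.$$
Every regular stationary point is $m$-good for all large $m$.

During one pass of $w_m$ from $z+y$, the error differs from its linearization by $O(\|y\|^2)$. This follows by induction on the steps, with constants depending only on $m$ and $w_m$. So there are $r_m>0$ and $M_m\ge1$, independent of the game, with the following property. If $z$ is $m$-good and $\|y\|\le r_m$, the pass stays within $M_m\|y\|$ of $z$ and ends within $\|y\|/2$. Put $\rho_m=\min\{r_m,1/(mM_m)\}$.

The schedule consists of stages $m=1,2,\dots$, each with two parts.

- Repeat $w_m$ a total of $n_m\ge1$ times. Let $t_m\ge m$ be the total number of steps taken so far.
- Let player $i\equiv m\pmod N$ make a solo run of $q_m=t_m^3$ steps of size $h=1/(2m)$.

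Given the earlier stages, $q_m$ is a polynomial in $n_m$. We can therefore choose $n_m$ so that
$$(q_m+2)^2\,2^{-n_m}\le\rho_{m+1}.\tag{7}$$

***2. Stability.*** Let $z$ be an $m$-good second-order Nash point, and suppose stage $m$ starts within $\rho_m$ of $z$. Its first part stays within $1/m$ of $z$ and ends within $\delta=2^{-n_m}$.

During the solo run, split the error as $y_s=(u_s,v)$, where $u_s$ belongs to player $i$ and $v$ is constant. Since $H_i(z)\succeq0$ and $h\|A\|\le\frac12$, we have $\|I-hH_i(z)\|\le1$. As long as $\|y_s\|\le1/m$, it follows that
$$\|u_{s+1}\|\le\|u_s\|+\tfrac12\delta+\tfrac12\|y_s\|^2.$$
By (7), $(q_m+2)^2\delta^2\le\delta$. Induction then gives $\|u_s\|\le(s+1)\delta$ and
$$\|y_s\|\le(s+2)\delta\le\rho_{m+1}\qquad(0\le s\le q_m).\tag{8}$$

So stage $m$ stays within $1/m$ of $z$, and stage $m+1$ starts within $\rho_{m+1}$. The same argument applies to all later stages. Given $\varepsilon$, choose $m>1/\varepsilon$ such that $z$ is $m$-good. The finitely many steps before stage $m$ are continuous maps that fix $z$. This proves (a).

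***3. The stuck region is thin.*** Assume now that $\|\nabla g\|\le1$. Let $x^\circ$ be any point at which some $H=H_i(x^\circ)$ has a negative eigenvalue, and let $-\gamma$ be the negative eigenvalue closest to zero. Take an open ball $\mathcal B$ around $x^\circ$, of radius $r$, on which $\|H_i-H\|\le\gamma/4$.

Consider two stage-$m$ solo runs of player $i$ that remain in $\mathcal B$ and agree in the other players' coordinates. Their difference evolves by $u'=(I-h\widetilde H)u$, where $\|\widetilde H-H\|\le\gamma/4$. Split $u=u_-+u_+$ along the negative and nonnegative eigenspaces of $H$. If $\|u_+\|\le\|u_-\|$, then $\|u\|\le2\|u_-\|$, and so
$$\|u'_-\|\ \ge\ (1+h\gamma/2)\|u_-\|\ \ge\ \|u'_+\|.$$

Hence, on each line parallel to a negative eigenvector of $H$, the starting points of runs that remain in $\mathcal B$ form a set of diameter at most $2r(1+\gamma/4m)^{-q_m}$. By Fubini's theorem, all such starting points have total volume at most $(2r)^d(1+\gamma/4m)^{-q_m}$.

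***4. Pulling back to time zero.*** Each step of the schedule shrinks distances by at most a factor of 2. So taking preimages under the first $t$ steps multiplies volume by at most $2^{dt}$.

Fix $t_0$. For every large $m\equiv i\pmod N$, the initial points whose trajectories stay in $\mathcal B$ after time $t_0$ have volume at most
$$2^{dt_m}(2r)^d(1+\gamma/4m)^{-t_m^3}.$$
This tends to zero because $t_m\ge m$. Countably many balls $\mathcal B$ cover all the points $x^\circ$. Taking a union over these balls and over $t_0$, we find that for almost every $x^0$, any limit $z$ has $H_i(z)\succeq0$ for all $i$.

Finally, suppose a limit $z$ had $\nabla_{x_i}f_i(z)\ne0$. Then the late solo runs of player $i$ would produce displacements of order $q_m/m\to\infty$, contradicting convergence. This proves (b). ∎

### C.2 Proof of Theorem 5

***Proof outline.*** We exhaust $\mathcal G$ by compact classes. For each class we build a random *round* whose repetition is attracted to second-order Nash points, is repelled by the other stationary points, and can reach a second-order Nash point from every nonstationary start. We then concatenate the rounds.

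***1. Compact classes.*** Identify a game with its field $g$. Let $Z$ be its finite set of stationary points in $\mathcal X$. Let $Z_+$ be the second-order Nash points among them, and let $Z_-=Z\setminus Z_+$. Define $\mathcal G_m$ as the set of $g\in\mathcal G$ such that:

1. $g$ extends holomorphically, with norm at most $m$, to the open complex $1/m$-neighborhood of $\mathcal X$.
2. $\|g(x)\|\ge\operatorname{dist}(x,Z)/m$ on $\mathcal X$, and $\operatorname{dist}(Z,\partial\mathcal X)\ge1/m$.
3. For $z\in Z$, we have $\nabla g(z)\in\mathcal K_m$. Its nonzero entries, and the negative eigenvalues of each $H_i(z)$, have modulus at least $1/m$.
4. The maximum of $\|g_S\|$ on each slice in (G2) is at least $1/m$.

These classes increase to $\mathcal G$. By Montel's theorem, every sequence in $\mathcal G_m$ has a subsequence that converges in $C^2(\mathcal X)$, and we may assume its zero sets converge in Hausdorff distance. By condition 2, their limit is the zero set of the limiting field. All the other conditions pass to the limit, so $\mathcal G_m$ is compact. The eigenvalue gap in condition 3 makes $Z_+$ depend continuously on $g\in\mathcal G_m$.

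***2. The round.*** Fix $m$. A *shake* consists of $d$ steps whose diagonal entries are independent standard Gaussians. For an integer $q$ chosen below, a round has two parts.

- For each $i=1,\dots,N$, perform a shake and then a solo run of player $i$ with $q$ steps of size $\frac12$.
- Perform one more shake, followed by $\lceil\sqrt q\rceil$ passes of $w_m$.

We first record an estimate valid for every $g\in\mathcal G$. For $z\in Z$ and $x\ne z$, let $\theta=\|x'-z\|/\|x-z\|$, where $x'$ is the next iterate. Always $\theta\le1+\|D\|$.

Before clipping, a deterministic step has $\theta\ge\frac12$. For a Gaussian step, let $j$ index a coordinate of $y=x-z$ of largest modulus. The event $\theta\le s$ forces $|1-D_{jj}g_j(x)/y_j|\le s\sqrt d$. This has probability $O(s)$, uniformly in the value of $g_j(x)/y_j$. Clipping either changes nothing or leaves the point on $\partial\mathcal X$, where the ratio is at least $\operatorname{dist}(z,\partial\mathcal X)/(2\sqrt d)$.

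Thus $\log\theta$ has second moment bounded uniformly in $x$. In particular, a nonstationary point almost surely stays nonstationary.

***3. Points of $Z_+$ attract.*** Let $g\in\mathcal G_m$ and $z\in Z_+$. The argument for (8) shows that a solo run multiplies a sufficiently small error by at most $q+2$. So, while its iterates stay in a small ball whose radius is uniform over $\mathcal G_m$, a round multiplies the distance to $z$ by at most
$$\Lambda=2^{-\lceil\sqrt q\rceil}(q+2)^N\prod_{\text{Gaussian steps}}(1+\|D\|).$$
Within a round, the distance never exceeds $\Lambda'=\prod_{\text{all steps}}(1+\|D\|)$ times its starting value.

For large $q$, we have $\mathbb E\log\Lambda<0$ and $\mathbb E\log\Lambda'<\infty$. By the strong law, independent rounds satisfy $\Lambda_1\cdots\Lambda_{j-1}\Lambda'_j\to0$ almost surely. The law of this sequence does not depend on the game. We conclude:

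**(A)** For all $\varepsilon,\delta>0$ there is $\rho>0$, uniform over $\mathcal G_m$, with the following property. Repeated rounds started within $\rho$ of $z\in Z_+$ stay within $\varepsilon$ of $z$ and converge to $z$ with probability at least $1-\delta$.

***4. Points of $Z_-$ repel.*** Let $z\in Z_-$ and $A=\nabla g(z)$. Let $Q=(I-D_dA)\cdots(I-D_1A)$ be a linearized shake. For unit vectors $u,v$, the quantity $v^\top Qu$ is a polynomial of degree at most $d$ in the Gaussian entries. Its coefficients include
$$\pm v_{i_1}A_{i_1i_2}\cdots A_{i_{r-1}i_r}(Au)_{i_r}\qquad(1\le r\le d).$$
One of these is nonzero, because $A$ is irreducible and $Au\ne0$. By compactness, the $L^2$ norm of the polynomial is bounded below over $u$, $v$ and $\mathcal G_m$.

The inequality of Carbery and Wright (2001) states that a nonzero polynomial $p$ of degree at most $d$ in standard Gaussians satisfies $\Pr(|p|\le s\|p\|_{L^2})\le C_0\,d\,s^{1/d}$, with $C_0$ absolute. It follows that $\mathbb E\log|v^\top Qu|\ge-C$, where $C$ does not depend on $q$.

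Apply this bound to each shake, conditionally on the past. A linearized solo run leaves the other players' coordinates unchanged, so it has a left eigenvector $v$ with eigenvalue 1. For a player with $H_i(z)\not\succeq0$, the linearized solo run is block triangular and has a real left eigenvector with eigenvalue at least $(1+1/2m)^q$. Each of the $\ell$ steps of $w_m$ shrinks norms by at most a factor of 2. So the linearized round $L$ satisfies
$$\mathbb E\log\|Lu\|\ \ge\ q\log(1+1/2m)-(N+1)C-\lceil\sqrt q\rceil\,\ell\log2 .$$
Fix $q$ so large that this is at least 2 and Step 3 applies.

Now fix $g\in\mathcal G_m$ with $Z_-\neq\emptyset$, and let $V(x)=\log\operatorname{dist}(x,Z_-)$. By Step 2, the increment of $V$ over a round has uniformly bounded second moment. If $x\to z$ and $(x-z)/\|x-z\|\to u$, the increment tends to $\log\|Lu\|$ almost surely, and hence in mean. So $Z_-$ has an open neighborhood $\mathcal N$ on which, outside $Z_-$, the expected increment is at least 1.

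Since $V$ is bounded above, the strong law for martingales shows that, from a nonstationary start, infinitely many rounds almost surely begin outside $\mathcal N$. If $Z_-=\emptyset$, take $\mathcal N=\emptyset$.

***5. A shake can reach every open set.*** Let $x$ be nonstationary, and let $S=\{j:g_j(x)=0\}$. A Gaussian step has positive density on the relative interior of the slice $\{x'\in\mathcal X:x'_S=x_S\}$.

No $g_j$ with $j\notin S$ vanishes identically on this slice. If $S\ne\emptyset$, then by (G2) the same holds for some $j\in S$. By analyticity, all these functions are nonzero almost everywhere on the slice. So with positive probability the set $S$ strictly shrinks, or stays empty. After $d-1$ steps it is empty with positive probability, and the last step then has positive density on the interior of $\mathcal X$.

Apply this to the last shake of a round, and take $\rho$ from (A) with $\varepsilon=\delta=\frac12$. The passes of $w_m$ are continuous and fix each point of $Z_+$. Hence, from every $x\notin Z_-$, a round ends at distance less than $\rho$ from $Z_+$ with positive probability. This probability is lower semicontinuous in $x$, so it is bounded below on the compact set $\mathcal X\setminus\mathcal N$.

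By Step 4 and (A), the conditional probability of converging to a point of $Z_+$ is infinitely often bounded below by a positive constant. Lévy's zero-one law gives:

**(B)** For $g\in\mathcal G_m$ and every nonstationary start, repeated rounds converge almost surely to a point of $Z_+$.

***6. Concatenating the rounds.*** Let $\bar\rho_m$ be the radius in (A) for round $m$, with $\varepsilon=1/m$ and $\delta=2^{-m}$. Stage $m$ repeats round $m$ a total of $R_m$ times. We choose $R_m$ so that the stage ends within $\bar\rho_{m+1}$ of $Z_+$ with probability at least $1-2^{-m}$, uniformly on the compact set
$$\mathcal C_m=\{(g,x^0):\ g\in\mathcal G_m,\ x^0\in\mathcal X,\ \|g(x^0)\|\ge1/m\}.$$

To see that this is possible, fix the earlier stages. Take $\rho$ from (A) with $\varepsilon=\bar\rho_{m+1}$ and $\delta=2^{-m-1}$. For each pair in $\mathcal C_m$, stage $m$ almost surely starts at a nonstationary point, by Step 2. By (B), after some number of rounds the distance to $Z_+$ is less than $\rho$ with probability greater than $1-2^{-m-1}$. By continuity and Fatou's lemma, the same number works for nearby pairs. Take a finite subcover, and let $R_m\geq1$ be at least each of its numbers. Property (A) covers any extra rounds.

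Every admissible pair $(g,x^0)$ lies in $\mathcal C_m$ for all large $m$. By the Borel–Cantelli lemma, almost surely every late stage $m$ starts within $\bar\rho_m$ of a point of $Z_+$ and stays within $1/m$ of that point. Since $Z_+$ is finite and consecutive stages share an endpoint, this point is eventually the same. The trajectory converges to it. ∎
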